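# Wave-packet spreading in the delocalized non-ergodic phase of the Lévy Rosenzweig-Porter model: a cascade of Wigner-Weisskopf decays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wigner-Weisskopf approximation describes how a particle leaves its initial site. We ask how fast it spreads afterwards in the Lévy Rosenzweig-Porter model. The hoppings are Pareto variables of index $1<\mu<2$ and scale $N^{-a}$, with $1/\mu<a<1$, and the on-site energies have a positive Lipschitz density on an interval. Time is measured in units of the inverse level width. We prove that the Green function distributes its weight according to an exactly solvable cascade, each step of which produces the entropy $\pi\tan\frac{\pi(\mu-1)}2$. For most times $t$ in a window $[0,T]$ with $1\ll T\le N^{o(1)}$, the Shannon entropy of the wave packet is asymptotically $\min(\sigma t,D\ln N)$, with explicit $\sigma$ and $D$. We also study the moments $\sum_j|\psi_j(t)|^{2q}$, averaged over the disorder and over $[0,T]$. For $1\le T\ll\ln N$, they have exactly the multifractal exponents that Monthus proposed for the eigenstates. For $\mu/2<q<1$, we obtain their exponential growth rate in $T$, up to a small $q$-dependent multiple of $\ln N$.

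## I. Introduction

States that occupy a diverging but sub-extensive number of sites are a recurring theme in the study of Many-Body Localization. Their standard random matrix realization is the Generalized-Rosenzweig-Porter (GRP) model [1], whose non-ergodic phase was established rigorously in [2]. A second line of work concerns the heavy-tailed matrices of Cizeau and Bouchaud [3], for which the rigorous results [4,5] deal with the resolvent and the eigenvectors.

Monthus [6] combined the two into the Lévy-GRP model. She computed the Wigner-Weisskopf amplitudes left on the other sites once the initial site has decayed, and identified them with eigenvector components. This gives a level width $\Gamma_N$, a number $N\Gamma_N=N^D$ of resonant sites, and dimensions $D(q)$ that vanish for $q\ge\mu/2$. Later non-rigorous analyses support the width, but find that the eigenstates have information dimension $D$ instead of zero [7,8].

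The first decay thus populates a few sites, whereas the eigenstates are expected to cover $N^D$ of them. How, and on what time scale, does the wave packet get from one situation to the other?

Previous dynamical studies concern the return probability [9,10] and, in a lattice version, the mean-square displacement [11]. These observables are linear in $|\psi_j(t)|^2$, so their averages do not reveal how many sites are occupied in a given sample. The entropy of the wave packet does. It has been followed numerically in the quantum random energy model [12], but to our knowledge its growth has not been determined for the Lévy-GRP model, even heuristically.

In this paper we prove that the entropy grows linearly, at an explicit rate, until it reaches $D\ln N$. This takes of order $\ln N$ Wigner-Weisskopf lifetimes. At much shorter times, the averaged moments of the wave packet obey the multifractal formula of [6] for every $q>0$. All statements involve an average over a time window, and the assumptions are listed in Section II.

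Several ingredients have been met before. The self-consistent equation (4) was derived by Lunkin and Tikhonov [10] with the cavity method. The function $\lambda$ of (5) and the hopping rate in (7) appear in the supersymmetric calculation of Safonova, Lunkin and Feigel'man [11]. We derive these rigorously at finite $N$. The saturation time is a quantum counterpart of the entropic time of Bordenave, Caputo and Salez [13]. The proofs use fractional moments as in [4,14], the invariance of stable Poisson processes under reweighting [15,16], and a test-function argument in the spirit of [17].

Section II defines the model and states the results. Section III collects estimates on the Green function, and Section IV solves the cascade. This solution is applied to the entropy in Section V and to the multifractal moments in Section VI. Section VII concludes.

## II. Model, notations and results

### A. The Lévy-GRP model

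The matrix $H$ is real symmetric on the sites $0,\dots,N-1$, with independent entries for $i\le j$. The diagonal entries have a density $\rho$ that vanishes outside an interval $[E_-,E_+]$ and is Lipschitz and strictly positive on it. The box distribution is an example. As in [6], the off-diagonal entries are $H_{ij}=N^{-a}v_{ij}$, where $v_{ij}$ has a symmetric law and

$$\mathbb P(|v_{ij}|>x)=x^{-\mu}\quad(x\ge1),\qquad 1<\mu<2,\qquad \frac1\mu<a<1 .\tag{1}$$

We write

$$\nu=\frac\mu2,\qquad \Gamma_N=N^{-\frac{a\mu-1}{\mu-1}},\qquad D=\frac{\mu(1-a)}{\mu-1},\qquad M=N\Gamma_N=N^D .\tag{2}$$

The symbol $\Gamma(\cdot)$ denotes Euler's function. The wave packet is $\psi(t)=e^{-itH/\Gamma_N}e_0$. Its entropy and its averaged moments are

$$S(t)=-\sum_j|\psi_j(t)|^2\ln|\psi_j(t)|^2,\qquad I_q(T)=\frac1T\int_0^T\mathbb E\sum_j|\psi_j(t)|^{2q}\,dt .\tag{3}$$

### B. Widths and rates

Let $L$ be the positive stable variable with $\mathbb Ee^{-sL}=e^{-s^\nu}$. Its moments are $\mathbb EL^r=\Gamma(1-r/\nu)/\Gamma(1-r)$ for $r<\nu$. Put $c_\nu=\int_{\mathbb R}(1+s^2)^{-\nu}ds$. For $E\in[E_-,E_+]$ and $\eta\ge0$, define $\gamma_\eta>0$ by

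$$\gamma_\eta^{\,\nu}=\Gamma(1-\nu)\,c_\nu\,\rho(E)\,\mathbb EY^{1-\nu},\qquad Y=\eta+\gamma_\eta L .\tag{4}$$

There is exactly one solution: after division by $\gamma_\eta^{1-\nu}$, the left side increases from $0$ to $\infty$ and the right side is non-increasing. Set

$$\lambda(\eta)=1-\eta\,\frac{\mathbb EY^{-\nu}}{\mathbb EY^{1-\nu}} .\tag{5}$$

We show in Section IV C that $\lambda$ decreases from $1$ to $0$. At $\eta=0$, Eq. (4) gives

$$\gamma_0^{\,\mu-1}=\rho(E)\,\frac{\sqrt\pi\;\Gamma(\frac{\mu-1}2)\,\Gamma(1-\frac\mu2)\,\Gamma(2-\frac2\mu)}{\Gamma(\frac\mu2)^2}.\tag{6}$$

The entropy rate is the product of a hopping rate and an entropy per hop:

$$\sigma(E)=\mu\,\Gamma\!\Big(2-\frac2\mu\Big)\gamma_0\ \times\ \pi\tan\frac{\pi(\mu-1)}2 .\tag{7}$$

For $\nu<q<1$, define $\eta_q>0$ by

$$\lambda(\eta_q)\,m(q)=1,\qquad m(q)=\frac{\Gamma(q-\nu)\,\Gamma(\nu)}{\Gamma(1-\nu)\,\Gamma(q+\nu-1)},\tag{8}$$

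where $\lambda$ is evaluated at an energy at which $\rho$ takes its maximum $\rho_{\max}$.

### C. Results

All limits are for $N\to\infty$, with $T=T_N$.

**Theorem 1.** *Let $T\to\infty$ with $T=N^{o(1)}$. Put $\ell=\min(T,\ln N)$ and*

$$S_*(t)=\min\big(\sigma(H_{00})\,t,\ D\ln N\big).$$

*Draw $t$ uniformly in $[0,T]$, and then a site $J$ with probability $|\psi_J(t)|^2$. Then*

$$\mathbb E\,\big|-\ln|\psi_J(t)|^2-S_*(t)\big|=o(\ell),\qquad\text{and hence}\qquad \mathbb E\,|S(t)-S_*(t)|=o(\ell).$$

In particular, with probability tending to one, the smallest set carrying a fixed fraction in $(0,1)$ of the wave packet has $e^{S_*(t)+o(\ell)}$ sites. In the original units, the entropy saturates at the time $D\ln N/(\sigma\Gamma_N)$.

**Theorem 2.** *If $1\le T=o(\ln N)$, then*

$$\frac{\ln I_q(T)}{\ln N}\longrightarrow\begin{cases}1-2aq,&0<q\le\frac12,\\ D\,(1-2q/\mu),&\frac12\le q\le\frac\mu2,\\ 0,&q\ge\frac\mu2 .\end{cases}$$

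The right side is the function $(1-q)D(q)$ proposed in [6] for the eigenstates.

**Theorem 3.** *For each $q\in(\mu/2,1)$ there is $\tau_q>0$ such that, if $T\to\infty$ and $T\le\tau_q\ln N$,*

$$\frac{\ln I_q(T)}{T}\longrightarrow 2q\,\eta_q .$$

The corresponding Rényi rate $2q\eta_q/(1-q)$ tends to $\max_E\sigma(E)$ as $q\uparrow1$ and diverges as $q\downarrow\mu/2$.

## III. Green function upon the addition of one site

### A. Exact recursion

Consider a principal submatrix of $H/\Gamma_N$ of size $n\le N$. The law of its entries depends on $N$, not on $n$. Let $G$ be its resolvent at $z=E/\Gamma_N+i\eta$, and put

$$b_k=\operatorname{Im}G_{kk}=\eta\|Ge_k\|^2\le\frac1\eta,\qquad u_k=\frac{Ge_k}{\|Ge_k\|},\qquad Z_\beta=\frac1M\sum_kb_k^\beta,\qquad Z=Z_\nu .$$

Hats denote the same objects for the minor without site $0$. Let $h_k=H_{0k}/\Gamma_N=M^{-1/\mu}v_{0k}$, with sign $\epsilon_k$, and let $\Sigma=h^T\hat Gh$. The Schur formula reads

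$$G=\hat G+G_{00}\,\phi\phi^T,\qquad\phi=e_0-\hat Gh,\qquad G_{00}=(H_{00}/\Gamma_N-z-\Sigma)^{-1}.$$

Introduce

$$x_k=h_k^2\hat b_k,\qquad W=\sqrt\eta\,\hat Gh=\sum_k\epsilon_k\sqrt{x_k}\,\hat u_k,\qquad y=\eta+\operatorname{Im}\Sigma=\eta+\|W\|^2,$$

and define $s$ by $H_{00}=E+\Gamma_N\operatorname{Re}\Sigma+\Gamma_Nys$. Up to a phase in $u_0$,

$$u_0=\frac{\sqrt\eta\,e_0-W}{\sqrt y},\qquad G_{00}=\frac1{y(s-i)},\qquad b_0=\frac1{y(1+s^2)} .\tag{9}$$

Neither $y$ nor the weights $|u_0(j)|^2$ depend on $H_{00}$. Since $|G_{00}|\,\|\phi\|^2\le1/\eta$, we also have, with $\hat b_0=0$,

$$\sum_k|b_k-\hat b_k|\le1/\eta .\tag{10}$$

### B. Averages over the added site

Given the minor and $h$, the variable $s$ has density

$$\Gamma_N\,y\,\rho(E+\Gamma_N\operatorname{Re}\Sigma+\Gamma_Nys).\tag{11}$$

For $\beta>1/2$, the average of $b_0^\beta$ over $H_{00}$ is therefore at most $C\Gamma_Ny^{1-\beta}$.

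Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ denote conditioning on the minor. By (1),

$$\hat{\mathbb P}(x_k>x)=\min\Big(1,\frac{\hat b_k^\nu}{Mx^{\nu}}\Big),\qquad\hat{\mathbb E}[x_k^q;\,x_k\le R]\le CR^{q-\nu}\,\frac{\hat b_k^\nu}M\quad(q>\nu).\tag{12}$$

For vectors $a_k$ depending only on the minor, and for $p\le2$,

$$\hat{\mathbb E}\Big\|\sum_k\epsilon_ka_k\Big\|_p^p\le\sum_k\|a_k\|_p^p,\qquad \hat{\mathbb P}\Big(\Big\|\sum_kh_ka_k\Big\|^2>R\Big)\le\frac C{MR^{\nu}}\sum_k\|a_k\|^{2\nu}.\tag{13}$$

The first bound is Jensen's inequality on each coordinate. For the second, exclude the event that some $\|h_ka_k\|^2$ exceeds $R$, and apply Chebyshev's inequality to the truncated sum. In particular,

$$\hat{\mathbb P}(\|W\|^2>R)\le C\hat ZR^{-\nu},\qquad\hat{\mathbb E}y^r\le\eta^r+C\hat Z^{r/\nu}\quad(0<r<\nu).\tag{14}$$

Exchangeability of the sites now gives $\mathbb EZ_\beta\le C\eta^{1-\beta}+C(\mathbb E\hat Z)^{(1-\beta)/\nu}$ for $1/2<\beta<1$. The last exponent is less than one. Induction on $n$, first for $\beta=\nu$, yields

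$$\mathbb EZ_\beta\le C(1+\eta^{1-\beta})\tag{15}$$

for all $E$, $\eta$ and $n$.

### C. Sampling the energy

Put $c_0=(a-1/\mu)/2$. We call the parameters *regular* if

$$|\ln\eta|=o(\ln N),\qquad n\ge N-\sqrt N,\qquad E_-+N^{-c_0}\le E\le E_+-N^{-c_0}.$$

We write $A\approx B$ if $|A-B|\le N^{-c}$ for large $N$. Here $c>0$ depends only on $\mu$, $a$ and, where it occurs, a parameter $\varepsilon$. These estimates are uniform over regular parameters once the $o(\ln N)$ is fixed. An event holds *with high probability* if its probability is $\approx1$. By (14), (15) and Hölder's inequality, its complement may be discarded in averages weighted by $y^r$, for $-1\le r\le1-\nu$.

We have $|\Sigma|\le\|h\|\sqrt{y/\eta}$, and (13) gives $\mathbb P(\Gamma_N\|h\|>RN^{-2c_0})\le CR^{-\mu}$. So for regular parameters, with high probability,

$$\Gamma_N(|\Sigma|+y)\le N^{-3c_0/2}.\tag{16}$$

On this event, the value of $\rho$ in (11) is $\approx\rho(E)$ for $|s|\le N^{c_0/4}$. For any function $U$ of the minor and $h$ with $|U|\le1$, we obtain

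$$\Gamma_N^{-1}\,\mathbb E[b_0^\nu U]\approx c_\nu\,\rho(E)\,\mathbb E[y^{1-\nu}U].\tag{17}$$

For $n=N$, let $\mathbb Q$ be the law obtained by drawing $H$, and then drawing $E\in\mathbb R$ with the probability density $b_0/(\pi\Gamma_N)$.

**Lemma 1.** *Let $|\ln\eta|=o(\ln N)$. Under $\mathbb Q$, up to a total variation error $\approx0$, the energy $E$ has density $\rho$, the variable $s$ is standard Cauchy, the minor and $h$ have their original law, and these objects are independent. Moreover $H_{00}\approx E$ with high probability.*

*Proof.* By (9) and (11), the density of $(E,s)$ given the minor and $h$ is

$$\frac{\rho(E+\Gamma_N\operatorname{Re}\Sigma+\Gamma_Nys)}{\pi(1+s^2)} .$$

By (16), its ratio to the product density is $\approx1$ on a set of product measure $\approx1$. The last assertion also follows from (16). ∎

### D. Rough bounds on the moments

**Lemma 2.** *Let $T\ge1$ and $\bar P_T(j)=T^{-1}\int_0^T|\psi_j(t)|^2dt$. For every $\varepsilon>0$, with constants depending on $q$ and $\varepsilon$,*

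$$I_q(T)\le\mathbb E\sum_j\bar P_T(j)^q\le\begin{cases}Ce^{CT},&\nu<q<1,\\ Ce^{CT}M^{1-q/\nu}N^\varepsilon,&\frac12<q<\nu .\end{cases}$$

*Proof.* The first inequality is Jensen's. Take $q\in(\nu,1)$, $p=2q$, $\beta\in(\frac12,\nu]$, $\eta\ge1$ and any real $E$. Put $\kappa=q+\beta-1$ and $B=M^{-1}\sum_k\hat b_k^\nu\|\hat u_k\|_p^p$. We claim that

$$\hat{\mathbb E}\big[y^{-\kappa}\|W\|_p^p\big]\le C\eta^{1-\beta-\nu}B .\tag{18}$$

On the event $\max_kx_k<\eta$, this follows from $y\ge\eta$, (12) and (13). The complement is covered by the events

$$A_{R,k}=\{R\le x_k<2R,\ \ x_l<2R\text{ for all }l\},\qquad R=\eta,2\eta,4\eta,\dots$$

By (12), $\hat{\mathbb P}(A_{R,k})\le CM^{-1}\hat b_k^\nu R^{-\nu}e^{-\hat Z(2R)^{-\nu}}$.

Write $W=\omega\hat u_k+W'$ with $\omega=\epsilon_k\sqrt{x_k}$. Given $A_{R,k}$, the variable $\omega$ is independent of $W'$ and has a density at most $C/\sqrt R$ on $[-\sqrt{2R},\sqrt{2R}]$. Also $y\ge\eta+(\omega+\operatorname{Re}\langle\hat u_k,W'\rangle)^2$. Choose $\kappa'$ with $q-\nu<\kappa'<\min(\kappa,\frac12)$. The average of $y^{-\kappa}$ over $\omega$ is then at most $C\eta^{-\kappa}(\eta/R)^{\kappa'}$.

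Next, $\|W\|_p^p\le CR^q\|\hat u_k\|_p^p+2\|W'\|_p^p$, and the last term has conditional mean at most $CR^{q-\nu}B$. The sum over $k$ is thus bounded by

$$C\eta^{-\kappa}(\eta/R)^{\kappa'}R^{q-\nu}B\;(1+\hat ZR^{-\nu})\,e^{-\hat Z(2R)^{-\nu}} .$$

The product of the last two factors is bounded. Summing over $R$ proves (18).

Let $K_\beta(n)=\int\mathbb E[b_0^\beta\|u_0\|_p^p]\,dE/\Gamma_N$. The coordinate $0$ of $u_0$ contributes at most $\eta^\beta\,\mathbb E\int|G_{00}|^{2\beta}dE/\Gamma_N\le C\eta^{1-\beta}$, by Jensen's inequality for the spectral measure. With (11) and (18),

$$K_\beta(n)\le C\eta^{1-\beta}+C\eta^{1-\beta-\nu}K_\nu(n-1),\qquad K_\nu(0)=0 .$$

Fix $\eta$ so large that the last coefficient is at most $1/2$ when $\beta=\nu$. Then $K_\nu$, and hence each $K_\beta$, is bounded uniformly in $n$ and $N$. Since $b_0\le1\le\|u_0\|_p$, we get

$$\int\mathbb E\|Ge_0\|_{2q}^{2\beta}\,\frac{dE}{\Gamma_N}\le C\qquad\text{for each }\beta\in(\tfrac12,q].\tag{19}$$

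For $\frac12<\beta<\nu$ and $j\ne0$, use $|G_{0j}|=|G_{00}W(j)|/\sqrt\eta$. Equations (11) and (13), with the symmetry of $\hat G$, give

$$\hat{\mathbb E}|G_{0j}|^{2\beta}\le C\,\Gamma_NM^{-\beta/\nu}\|\hat Ge_j\|_{2\nu}^{2\beta}.$$

If $q$ is close enough to $\nu$, then $\|\cdot\|_{2\nu}\le N^{\varepsilon/2}\|\cdot\|_{2q}$. Applying (19) to the minor yields

$$\int\mathbb E\sum_j|G_{0j}|^{2\beta}\,\frac{dE}{\Gamma_N}\le CM^{1-\beta/\nu}N^\varepsilon.\tag{20}$$

Finally, for $n=N$,

$$G_{0j}=i\int_0^\infty e^{izt}\,\psi_j(t)\,dt .\tag{21}$$

For $\frac12<\beta<1$, the Hausdorff-Young and Hölder inequalities give $\bar P_T(j)^\beta\le Ce^{2\beta\eta T}\int|G_{0j}|^{2\beta}dE/\Gamma_N$. The two bounds follow from (19) with $\beta=q$, and from (20). ∎

## IV. The cascade of decays

The parameters are regular throughout this section. Fix $0<\varepsilon<1$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:\mathbb R\to[-1,1]$ that vanish on $[(1-\varepsilon)\ln M,\infty)$. For a vector $w$, put

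$$\Phi_f(w)=\sum_j|w(j)|^2f(-\ln|w(j)|^2).$$

The map $r\mapsto rf(-\ln r)$ is $2$-Lipschitz, so

$$|\Phi_f(w)-\Phi_f(w')|\le2\sum_j\big||w(j)|^2-|w'(j)|^2\big|\le2(\|w\|+\|w'\|)\,\|w-w'\|.\tag{22}$$

### A. Absence of interference before saturation

**Lemma 3.** *Let $\tilde y=\eta+\sum_kx_k$. With high probability, $y/\tilde y\approx1$ and, for all $f\in\mathcal F$,*

$$\Phi_f(u_0)\approx\frac\eta{\tilde y}\,f\Big(\ln\frac{\tilde y}\eta\Big)+\sum_k\Phi_f\Big(\sqrt{x_k/\tilde y}\;\hat u_k\Big).$$

*Proof.* Fix $\beta\in(\frac12,\nu)$ and write $\nu=\theta+(1-\theta)\beta$. Let $\delta$ be a sufficiently small negative power of $N$, and let $\mathcal K=\{k:x_k>\delta\}$. By (12), (13) and (15), the following hold with high probability:

- $\hat Z+\hat Z_\beta\le1/\delta$ and $|\mathcal K|\le1/\delta$;
- the terms $k\notin\mathcal K$ contribute $\approx0$ to $\tilde y$, and a vector of norm $\approx0$ to $W$.

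Let $\Pi_k$ be the orthogonal projection on the span of $\hat u_k$ and of the $e_j$ with $|\hat u_k(j)|^2>M^{\varepsilon/2-1}$. Its rank is at most $2M^{1-\varepsilon/2}$. Hence

$$\sum_l\hat b_l\|\Pi_k\hat u_l\|^2=\eta\,\|\Pi_k\hat G\|_{\rm HS}^2\le2M^{1-\varepsilon/2}/\eta .$$

By Hölder's inequality,

$$\frac1M\sum_l\big(\hat b_l\|\Pi_k\hat u_l\|^2\big)^\nu\le\big(2M^{-\varepsilon/2}/\eta\big)^\theta\hat Z_\beta^{1-\theta}.$$

Consider the pairs $k\ne l$ with $x_k>\delta$ and $x_l\|\Pi_k\hat u_l\|^2>\delta^{10}$. By (12), their expected number given the minor is at most $\delta^{-11\nu}\hat Z$ times the last bound. This is $\approx0$ if the exponent of $\delta$ is small enough. So with high probability the vectors $w_k=\epsilon_k\sqrt{x_k/\tilde y}\,\hat u_k$, whose norms are at most one, satisfy

$$\|\Pi_kw_l\|\le\delta^5/\sqrt\eta\qquad(k\ne l\text{ in }\mathcal K).$$

Their mutual inner products sum to $\approx0$, which gives $y/\tilde y\approx1$.

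By (9) and (22), it remains to compare $\Phi_f(\sum_{\mathcal K}w_k)$ with $\sum_{\mathcal K}\Phi_f(w_k)$. At a site $j$, let $k\in\mathcal K$ maximize $|w_k(j)|$. If $|\hat u_k(j)|^2\le M^{\varepsilon/2-1}$, the site contributes to neither expression, provided $\delta^{-2}\le M^{\varepsilon/2}$. Otherwise $e_j$ lies in the range of $\Pi_k$, and the two contributions differ by at most $5|\mathcal K|\,|w_k(j)|\sum_{l\ne k}|w_l(j)|$. By Cauchy-Schwarz, the total difference is at most

$$5|\mathcal K|\sum_{k\ne l}\|\Pi_kw_l\|\le5\delta^2/\sqrt\eta\approx0 .\qquad∎$$

### B. Self-consistent width

For $\zeta\ge0$, let $(X_i)$ be a Poisson process of intensity $\zeta\nu x^{-1-\nu}dx$ on $(0,\infty)$, and put $Y_\zeta=\eta+\sum_iX_i$. This has the law of $\eta+(\zeta\,\Gamma(1-\nu))^{1/\nu}L$. Equation (4) says that $\zeta_*=\gamma_\eta^\nu/\Gamma(1-\nu)$ is the fixed point of

$$F(\zeta)=c_\nu\,\rho(E)\,\mathbb EY_\zeta^{1-\nu}.$$

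Put $\kappa_0=(1-\nu)/\nu<1$. The function $F$ increases, $F(\zeta)/\zeta^{\kappa_0}$ decreases, and $|F(\zeta)-F(\zeta')|\le C|\zeta-\zeta'|^{\kappa_0}$. It follows that $\zeta-F(\zeta)$ has the sign of $\zeta-\zeta_*$, and that

$$|\zeta-F(\zeta)|\ge(1-\kappa_0)\,\frac{F(0)}{\zeta_*}\,|\zeta-\zeta_*|.\tag{23}$$

Both $F(0)$ and $\zeta_*$ are $N^{o(1)}$.

We use the following *Poisson coupling*. Given the minor, take the process with $\zeta=\hat Z$, and give its points independent marks $k$ with probabilities $\hat b_k^\nu/(M\hat Z)$. Let $\delta$ be a small negative power of $N$. By (12), its marked points above $\delta$ can be coupled to equal the points $(x_k,k)$ above $\delta$. The probability of failure is at most

$$\sum_k\Big(\frac{\hat b_k^\nu}{M\delta^\nu}\Big)^2\le\frac{\hat Z}{M\eta^\nu\delta^{2\nu}} .$$

In both processes, the sum of the points below $\delta$ has mean at most $C\hat Z\delta^{1-\nu}$. In particular, $\tilde y/Y_{\hat Z}\approx1$ with high probability.

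**Lemma 4.** *We have $\mathbb E|\hat Z-\zeta_*|\approx0$ and $\mathbb E|Z-\zeta_*|\approx0$.*

*Proof.* Put $Z'=M^{-1}\sum_k\min(b_k^\nu,M^{1-\nu}b_k)$. For $\frac12<\beta<\nu$ we have $0\le Z-Z'\le M^{\beta-\nu}Z_\beta$, so $\mathbb E|Z-Z'|\approx0$, and likewise for the minor. By (10), $|Z'-\hat Z'|\le M^{-\nu}/\eta$ deterministically.

Let $\Psi(\zeta)$ be $\zeta-\zeta_*$ truncated to $[-1,1]$. We use in turn exchangeability, then (17) with Lemma 3 and the coupling, and finally the Hölder continuity of $F$:

$$\mathbb E[\hat Z'\Psi(\hat Z')]\approx\mathbb E[Z\Psi(Z')]=\frac nM\,\mathbb E[b_0^\nu\Psi(Z')]\approx\Gamma_N^{-1}\mathbb E[b_0^\nu\Psi(\hat Z')]\approx\mathbb E[F(\hat Z)\Psi(\hat Z')]\approx\mathbb E[F(\hat Z')\Psi(\hat Z')].$$

By (23), $\mathbb E\min(|\hat Z'-\zeta_*|,|\hat Z'-\zeta_*|^2)\approx0$. Hence $\mathbb E|\hat Z'-\zeta_*|\approx0$. ∎

### C. Law of the weights

From now on $\zeta=\zeta_*$, so that $Y_\zeta=Y$. For $r<\nu$, Mecke's formula and the substitution $p=x/(Y+x)$ give

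$$\begin{aligned}\mathbb E\Big[Y^{r-1}\sum_iX_i\,g(X_i/Y)\Big]&=\zeta_*\nu\int_0^\infty x^{-\nu}\,\mathbb E\Big[(Y+x)^{r-1}g\Big(\frac x{Y+x}\Big)\Big]dx\\&=\zeta_*\nu\,\mathbb E[Y^{r-\nu}]\int_0^1p^{-\nu}(1-p)^{\nu-r-1}g(p)\,dp .\end{aligned}\tag{24}$$

Thus the fraction of weight passed to the next site has a Beta law that depends on neither $\eta$ nor $E$.

Let $e^{-\Delta^{(r)}}$ have the law $\mathrm{Beta}(1-\nu,\nu-r)$, and write $\Delta=\Delta^{(1-\nu)}$. Then $e^{-\Delta}$ is a size-biased pick from the Poisson-Dirichlet law $PD(\nu,\nu-1)$ of [16]. The Beta integral and the reflection formula give

$$\mathbb Ee^{(1-q)\Delta}=m(q),\qquad\mathbb E\Delta=-\pi\cot\pi\nu=\pi\tan\frac{\pi(\mu-1)}2 .\tag{25}$$

Taking $g=1$ and $r=1-\nu$ in (24), we find

$$\lambda(\eta)=c_\nu\,\rho(E)\,\nu\,\mathrm B(1-\nu,2\nu-1)\,\mathbb EY^{1-2\nu}.$$

Since $F'(\zeta_*)\le\kappa_0<1$, the implicit function theorem shows that $\gamma_\eta$ is $C^1$ and increasing for $\eta>0$. Therefore $\lambda$ is $C^1$, with $\lambda'<0$ and $\lambda(\infty)=0$. As $\eta\to0$ we have $\gamma_\eta\downarrow\gamma_0$, and (5) gives

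$$\frac{1-\lambda(\eta)}\eta\longrightarrow\frac{\mathbb EL^{-\nu}}{\gamma_0\,\mathbb EL^{1-\nu}}=\frac1{\nu\,\Gamma(2-1/\nu)\,\gamma_0}.\tag{26}$$

By scaling, $\lambda$ depends only on $\eta\,\rho(E)^{-1/(\mu-1)}$, so it increases with $\rho(E)$. Since $m$ decreases from $\infty$ to $1$ on $(\nu,1)$, the solution $\eta_q$ of (8) is unique and $C^1$, with $\eta_q'<0$.

Define

$$\xi=\Delta_1+\dots+\Delta_{\mathcal N}+\Delta_{\rm end},$$

with all ingredients independent. The $\Delta_i$ are copies of $\Delta$, the number of steps satisfies $\mathbb P(\mathcal N\ge k)=\lambda^k$, and $\Delta_{\rm end}=\ln(Y/\eta)$ with the law of $Y$ biased by $Y^{-\nu}$.

**Proposition 5.** *For $n=N$ and $r\in\{-1,0,1-\nu\}$, uniformly in $f\in\mathcal F\cup\{1\}$,*

$$\mathbb E[y^r\Phi_f(u_0)]\approx\mathbb E\big[\eta Y^{r-1}f(\ln(Y/\eta))\big]+\mathbb E[Y^r-\eta Y^{r-1}]\;\mathbb Ef(\Delta^{(r)}+\xi).\tag{27}$$

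*For $r=1-\nu$, the right side equals $\mathbb E[Y^{1-\nu}]\,\mathbb Ef(\xi)$.*

*Proof.* For matrices of size $n$, put

$$\langle f\rangle_n=\mathbb E\sum_k\frac{b_k^\nu}{MZ}\,\Phi_f(u_k).$$

Apply Lemma 3 and the Poisson coupling. Then replace the parameter $\hat Z$ by $\zeta_*$, keeping the law of the marks. This adds or removes points whose sum is $\approx0$ with high probability, by Lemma 4. By (22), the cost is $\approx0$.

The points are now independent of the marks and of the minor. Using $\Phi_f(\sqrt p\,u)=p\,\Phi_{f(\cdot-\ln p)}(u)$ and (24), we obtain

$$\mathbb E[y^r\Phi_f(u_0)]\approx\mathbb E\big[\eta Y^{r-1}f(\ln(Y/\eta))\big]+\mathbb E[Y^r-\eta Y^{r-1}]\;\mathbb E\langle f(\cdot+\Delta^{(r)})\rangle_{n-1}.\tag{28}$$

The same argument gives $\mathbb Ey^r\approx\mathbb EY^r$, which is the case $f=1$.

On the other hand, Lemma 4, exchangeability and (17) give $\zeta_*\langle f\rangle_n\approx c_\nu\rho(E)\,\mathbb E[y^{1-\nu}\Phi_f(u_0)]$. Since $\zeta_*=c_\nu\rho(E)\,\mathbb EY^{1-\nu}$, Eq. (28) with $r=1-\nu$ becomes the closed recursion

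$$\langle f\rangle_n\approx(1-\lambda)\,\mathbb Ef(\Delta_{\rm end})+\lambda\,\mathbb E\langle f(\cdot+\Delta)\rangle_{n-1}.$$

The set $\mathcal F$ is stable under these shifts, and $1-\lambda\ge N^{-o(1)}$. Iterate $\lceil(\ln N)^2/(1-\lambda)\rceil=N^{o(1)}$ times. Both the accumulated error and the remainder are $\approx0$, so $\langle f\rangle_{N-1}\approx\mathbb Ef(\xi)$. Inserting this into (28) proves (27). ∎

### D. Saturation

**Lemma 6.** *Under $\mathbb Q$, draw $J$ with probability $|u_0(J)|^2$. Then $|u_0(J)|^2\ge M^{-1-\varepsilon}$ with high probability.*

*Proof.* By Lemma 1, we may restrict to regular $E$. Put $\delta=M^{-\varepsilon/4}$. Given $H$, the density of $(E,J)$ is $\eta|G_{0J}|^2/(\pi\Gamma_N)$. Exchangeability and the symmetry of $G$ give

$$\Gamma_N^{-1}\,\mathbb E\sum_j\eta|G_{0j}|^2\,1_{b_j\le\delta}=\Gamma_N^{-1}\,\mathbb E[b_0;\,b_0\le\delta]\le\delta^{1-\nu}\,\mathbb EZ\approx0 .$$

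So $b_J>\delta$ with high probability. The number of sites with $b_j>\delta$ is at most $MZ'\delta^{-\nu}\le M(\hat Z+1)\delta^{-\nu}$. With high $\mathbb Q$-probability, this is at most $M^{1+\varepsilon/2}$. Among these sites, those of weight below $M^{-1-\varepsilon}$ carry at most $M^{-\varepsilon/2}$ in total. ∎

## V. Growth of the Shannon entropy

We prove Theorem 1. Passing to a subsequence, we may assume that $T/\ln N$ converges in $[0,\infty]$. Then $S_*(\tau T)/\ell$ has a limit $\bar S(\tau,H_{00})$ for $\tau>0$. Fix $w>0$, put $\eta=w/(2T)$, and let $\mathbf e$ be an independent standard exponential variable.

### A. Energy representation

By (26), $2\eta\,\mathcal N$ converges in law to $\mu\Gamma(2-2/\mu)\gamma_0\,\mathbf e$. The variables $\Delta^{(0)}$ and $\Delta_{\rm end}$ are $O(\ln T)$ in probability, and $\mathbb E[\eta/Y]\to0$. The law of large numbers and (25) give $2\eta\,\xi\to\sigma(E)\,\mathbf e$ in law.

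Proposition 5 with $r=0$ determines the law of $-\ln|u_0(J)|^2$ below $(1-\varepsilon)\ln M$. By Lemma 6, there is asymptotically no mass above $(1+\varepsilon)\ln M$. Since $\varepsilon$ is arbitrary, Lemma 1 yields the convergence in law under $\mathbb Q$

$$\Big(H_{00},\ -\frac{\ln|u_0(J)|^2}\ell\Big)\longrightarrow\big(H_{00},\ \bar S(\mathbf e/w,H_{00})\big).\tag{29}$$

### B. From energy to time

By (21) and Plancherel's theorem,

$$P_\eta(j):=2\eta\int_0^\infty e^{-2\eta t}|\psi_j(t)|^2dt=\int|u_0(j)|^2\,\frac{b_0\,dE}{\pi\Gamma_N}.\tag{30}$$

So $(H,J)$ has the same law if we instead draw $t$ exponentially with rate $2\eta$, and then $J$ from $|\psi(t)|^2$. We claim that, in their respective experiments, the ratios $|u_0(J)|^2/P_\eta(J)$ and $|\psi_J(t)|^2/P_\eta(J)$ lie in $[T^{-2},T^2]$ with probability tending to one.

Each ratio is below $T^{-2}$ with probability at most $T^{-2}$, because $\sum_jP_\eta(j)=1$. Let $A$ be the set of sites where the ratio under consideration exceeds $T^2$. Then $P_\eta(A)\le T^{-2}$.

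(i) *Energy.* If $|E'-E|\le\delta\eta\Gamma_N$, the resolvent identity gives $\|G(z')e_0-G(z)e_0\|\le\delta\|G(z)e_0\|$. Keeping only these $E'$ in (30),

$$T^{-2}\ge P_\eta(A)\ge\frac{2\delta\eta}\pi\,b_0\,\big(\|1_Au_0\|-\delta\big)_+^2 .$$

The variable $1/b_0=y(1+s^2)$ is tight under $\mathbb Q$, by (14), (15) and Lemma 1. Since $\eta T^2\to\infty$ and $\delta$ is arbitrary, $\|1_Au_0\|\to0$ in probability.

(ii) *Time.* Let $t'$ be an independent exponential time of rate $2\eta'$, with $\eta'\ge1$ fixed. Apply (30) at $\eta'$, where $|u_0(0)|^2=\eta'/y$. Lemma 1, (14) and (15) give

$$\mathbb E\big[1-|\psi_0(t')|^2\big]\le C\eta'^{\,1-2\nu}+o(1).$$

The overlap of $\psi(t)$ and $\psi(t+t')$ has modulus $|\psi_0(t')|$. Hence

$$\|1_A\psi(t)\|^2\le\|1_A\psi(t+t')\|^2+\sqrt{1-|\psi_0(t')|^2}.$$

The average of the first term over $t'$ is at most $(\eta'/\eta)\,e^{2\eta t}P_\eta(A)$, which tends to zero in probability. Letting $\eta'\to\infty$ proves the claim.

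Since $\ln T=o(\ell)$, the convergence (29) remains true with $\psi_J(t)$ in place of $u_0(J)$, for $t$ exponential of mean $T/w$.

### C. Inversion of the Laplace transform

Fix $x>0$ different from $\lim D\ln N/\ell$, and put

$$g_N(\tau,v)=\mathbb P\big(-\ln|\psi_J(\tau T)|^2\le x\ell\ \big|\ H_{00}=v\big).$$

We have shown that, for every $w>0$ and every bounded continuous $\chi$,

$$\iint e^{-w\tau}\chi(v)\,\big[g_N(\tau,v)-1_{\bar S(\tau,v)\le x}\big]\,\rho(v)\,dv\,d\tau\longrightarrow0 .$$

These test functions span a dense subspace of $L^1(\rho(v)\,dv\,d\tau)$, so $g_N$ converges weakly-$*$ to the indicator. A sequence with values in $[0,1]$ that converges weakly-$*$ to an indicator converges in $L^1$ on sets of finite measure. This holds for a dense set of $x$. Therefore, for $t$ uniform in $[0,T]$,

$$\ell^{-1}\big(-\ln|\psi_J(t)|^2-S_*(t)\big)\longrightarrow0\quad\text{in probability.}$$

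It remains to check uniform integrability. The ratio $S_*/\ell$ is bounded. If $\ell=\ln N$, use $\mathbb P(|\psi_J|^2<e^{-x}/N)\le e^{-x}$. If $\ell=T$, use $\mathbb E|\psi_J|^{2q-2}=I_q(T)\le Ce^{CT}$ from Lemma 2, for some $q\in(\nu,1)$. This proves the first assertion. The second follows because $S(t)$ is the conditional mean of $-\ln|\psi_J(t)|^2$. ∎

## VI. Multifractal properties of the wave packet

### A. The Wigner-Weisskopf spectrum for $T\ll\ln N$

We prove Theorem 2. Lemma 2 gives the upper bound on $(\frac12,\nu)$ and on $(\nu,1)$. For $q<q'$, Hölder's inequality gives $I_q\le N^{1-q/q'}I_{q'}^{q/q'}$. Since $M^{1-1/\mu}=N^{1-a}$, this extends the upper bound to $q\le\frac12$ and to $q=\nu$.

We have $I_q\ge1$ for $q\le1$ and $I_q\le1$ for $q\ge1$. Convexity of $q\mapsto\ln I_q$, with $I_1=1$, gives $I_q\ge N^{-o(1)}$ for $q>1$. This settles $q\ge\nu$.

For the remaining lower bounds, it suffices to treat $T=1$, because $I_q(T)\ge I_q(1)/T$. Take $\eta=(\ln N)^2$ and a regular $E$, and consider

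$$\mathcal B_1=\{k:|\hat G_{kk}|\ge N^{-\varepsilon}\},\qquad\mathcal B_2=\{k:|\hat G_{kk}|\ge\Gamma_NN^{-\varepsilon}\}.$$

For $\frac12<\beta<\nu$ we have $\hat Z\le\eta^{-\nu}|\mathcal B_1|/M+N^{-\varepsilon(\nu-\beta)}\hat Z_\beta$. Lemma 4 and (15) show that $|\mathcal B_1|\ge M$ with high probability. Applying (16) to the sites of the minor shows that $|\mathcal B_2|\ge N/2$ with high probability.

For each $k$, at least one of the two signs of $h_k$ gives

$$|W(k)|\ge\sqrt\eta\,|h_k\hat G_{kk}|\ge\sqrt\eta\,M^{-1/\mu}|\hat G_{kk}| .$$

With conditional probability at least $1/3$, this therefore holds for at least a quarter of the sites of $\mathcal B_i$. Moreover,

$$\frac{|W(k)|}{\sqrt\eta\;y\sqrt{1+s^2}}=|G_{0k}|\le\int_0^1|\psi_k(t)|\,dt+e^{-\eta},$$

and $y\sqrt{1+s^2}\le N^\varepsilon$ with high $\mathbb Q$-probability. By Lemma 1, each of the following events has probability at least $1/4$ for large $N$:

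(i) at least $M/4$ sites satisfy $\int_0^1|\psi_k|\,dt\ge M^{-1/\mu}N^{-3\varepsilon}$;

(ii) at least $N/8$ sites satisfy $\int_0^1|\psi_k|\,dt\ge N^{-a-3\varepsilon}$.

For $\frac12\le q\le\nu$, event (i) and Jensen's inequality give $I_q(1)\ge M^{1-q/\nu}N^{-C\varepsilon}$.

For $q<\frac12$, apply Lemma 2 with an exponent slightly above $\frac12$. It shows that the expected number of sites with $\bar P_1(k)>N^{-2a+2\varepsilon}$ is $o(N)$. At the other sites of (ii), interpolating the $L^1$ norm between $L^{2q}$ and $L^2$ gives $\int_0^1|\psi_k|^{2q}dt\ge N^{-2aq-C\varepsilon}$. Thus $I_q(1)\ge N^{1-2aq-C\varepsilon}$. Letting $\varepsilon\to0$ completes the proof. ∎

### B. Growth rate for $\mu/2<q<1$: upper bound

From now on $\mathcal F$ is defined with $\varepsilon=\frac12$. We show that there is $\tau>0$, locally uniform in $q$, such that for each $\eta\in(\eta_q,\eta_q+1)$,

$$I_q(T)\le C_\eta\,e^{2q\eta T}\qquad(1\le T\le\tau\ln N).\tag{31}$$

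Apply Lemma 2 with an exponent in $(\nu,q)$. For a large constant $K$, it shows that the sites with $\bar P_T(j)<e^{-KT}$ contribute $O(1)$ to $\mathbb E\sum_j\bar P_T(j)^q$. At the other sites, use $\bar P_T\le Ce^{2\eta T}P_\eta$. With $\Lambda=Ce^{(K+2\eta)T}$ and $\Theta(r)=\min(r^q,\Lambda^{1-q}r)$, this gives

$$I_q(T)\le C+Ce^{2q\eta T}\,\mathbb E\sum_j\Theta(P_\eta(j)).$$

The function $\Theta$ is subadditive. Also $\Theta(r^2)$ is within a factor $2$ of the increasing convex function $\int_0^r\Theta(v^2)\,dv/v$. Hence $\Theta(|G_{0j}(z)|^2)$ is comparable to a subharmonic function of $z$.

Cut the energy integral (30) into unit intervals of $\operatorname{Re}z$, and bound the supremum on each by averages over discs of radius $d=(\eta-\eta_q)/2$. We get

$$\Theta(P_\eta(j))\le C\int_{\eta-d}^{\eta+d}d\eta'\int\Theta\big(|G_{0j}(E/\Gamma_N+i\eta')|^2\big)\,\frac{dE}{\Gamma_N}.$$

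Sum over $j$ and average over the disorder. By Lemma 1, the non-regular energies contribute $O(\Lambda N^{-c})$.

At a regular energy, $\Theta(|G_{0j}|^2)\le Cb_0^\nu\,\Theta(|u_0(j)|^2)$. Moreover $\sum_j\Theta(|u_0(j)|^2)=\Phi_f(u_0)$ with $f(v)=\min(e^v,\Lambda)^{1-q}$. If $\tau$ is small, $(f-\Lambda^{1-q})/\Lambda$ belongs to $\mathcal F$. By (11) and Proposition 5,

$$\Gamma_N^{-1}\,\mathbb E\sum_j\Theta(|G_{0j}|^2)\le C\,\mathbb Ee^{(1-q)\xi}+O(\Lambda N^{-c})=C\,\frac{(1-\lambda)\,\mathbb Ee^{(1-q)\Delta_{\rm end}}}{1-\lambda m(q)}+O(\Lambda N^{-c}).$$

Here $\lambda m(q)$ stays below $1$ uniformly, because $\eta'\ge\eta_q+d$ and $\rho(E)\le\rho_{\max}$. For small $\tau$, the error term is also bounded. This proves (31).

### C. Growth rate for $\mu/2<q<1$: lower bound

Take $\eta=\eta_q$ and $0<\delta<\frac12$, and put

$$x=-2q\,\eta_q'\,(1-\delta)\,T>0,\qquad\Theta_x(r)=\min(1,e^xr),\qquad g_j=\int_0^\infty e^{-\eta t}|\psi_j(t)|\,dt .$$

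By (9) and (21), $g_j^2\ge|G_{0j}|^2=|u_0(j)|^2/(\eta y(1+s^2))$ for every $E$. Since $\Theta_x$ is concave and $y\ge\eta$,

$$\sum_j\Theta_x(g_j^2)\ge\frac{\min(1,\eta^2)}{\eta\,y\,(1+s^2)}\,\Phi_f(u_0),\qquad f(v)=\min(e^v,e^x).$$

If $\tau_q$ is small, then $e^{-x}f-1\in\mathcal F$ and $e^xN^{-c}\le1$. Average under $\mathbb Q$, and use Lemma 1 and Proposition 5 with $r=-1$. This gives

$$\mathbb E\sum_j\Theta_x(g_j^2)\ge C^{-1}e^x\int\mathbb P(\xi\ge x)\,\rho(E)\,dE-C .$$

Restrict the integral to the energies with $\rho(E)\ge\rho_1$, where $\rho_1<\rho_{\max}$. Let $\lambda_1$ be the value of $\lambda$ at the density $\rho_1$, and define $q_1$ by $\lambda_1m(q_1)=1$. Let $\tilde{\mathbb E}$ denote the law in which each $\Delta_i$ is tilted by $\lambda_1e^{(1-q_1)\Delta_i}$. With $\xi_k=\Delta_1+\dots+\Delta_k$,

$$\mathbb P(\xi\ge x)\ge\lambda_1^k\,\mathbb P(\xi_k\ge x)=\tilde{\mathbb E}\big[e^{-(1-q_1)\xi_k};\,\xi_k\ge x\big].$$

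Choose $k$ slightly above $x/\tilde{\mathbb E}\Delta$. The law of large numbers gives $\mathbb P(\xi\ge x)\ge e^{-(1-q_1)x-o(x)}$. As $\rho_1\uparrow\rho_{\max}$ we have $q_1\to q$, so

$$\mathbb E\sum_j\Theta_x(g_j^2)\ge e^{qx-o(T)}.\tag{32}$$

It remains to locate the times responsible for (32). Split $g_j$ into four parts $g_j^{(1)},\dots,g_j^{(4)}$ by cutting the time integral at $(1-2\delta)T$, $T$ and $K'T$. Then $\Theta_x(g_j^2)\le16\sum_i\Theta_x\big((g_j^{(i)})^2\big)$.

Since $\|\psi(t)\|=1$, the fourth part contributes at most $Ce^{x-2\eta K'T}$. This is bounded for a large $K'$ that does not depend on $\delta$. We decrease $\tau_q$ so that (31) applies up to the time $K'T+1$, for all exponents $q'$ near $q$.

For the first and third parts, use $\Theta_x(r)\le(e^xr)^{q'}$, Minkowski's inequality over unit time intervals, and (31). For the first, take $q'<q$ and $t_1=(1-2\delta)T$. For the third, take $q'>q$ and $t_1=T$. In both cases the contribution is at most

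$$\exp\big\{q'\,[\,x+2(\eta_{q'}-\eta_q)\,t_1\,]+o(T)\big\}.$$

At $q'=q$ the main term of the exponent equals $qx$. Its derivative there is $x+2q\eta_q't_1$, which equals $2q|\eta_q'|\delta T$ for the first part and $-2q|\eta_q'|\delta T$ for the third. So for $q'$ close to $q$, both contributions are smaller than $e^{qx}$ by a factor exponentially small in $T$.

The second part must therefore account for (32). By Hölder's inequality in time,

$$e^{qx-o(T)}\le e^{qx}\,\mathbb E\sum_j\big(g_j^{(2)}\big)^{2q}\le e^{qx}\,e^{-2q\eta_q(1-2\delta)T}\,T^{2q}\,I_q(T).$$

Letting $\delta\to0$ and combining with (31) proves Theorem 3. ∎

## VII. Conclusions

In the Lévy-GRP model, one Wigner-Weisskopf decay transfers the particle to only a few sites, so the decay has to be repeated. Until the weights reach $N^{-D}$, different branches do not interfere, and the successive fractions of weight are independent Beta variables. The entropy then grows at the rate (7) and saturates after $D\ln N/\sigma$ units of time.

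This reconciles the two multifractal predictions for the model. The dimensions of [6] are exact for the averaged moments of the wave packet when $1\le T\ll\ln N$. They include the coexistence of $D(\frac12)>0$ with $D(2)=0$ envisaged in [3]. The information dimension $D$ predicted for the eigenstates in [7] is reached by the wave packet on the scale $\ln N$.

Our results concern averages over time windows of length at most $N^{o(1)}$. They do not exclude exceptional times, and they do not address individual eigenstates. The growth of the moments beyond $\tau_q\ln N$, and their decay rate for $q>1$, are not determined here.
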